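# The Exact Secrecy Exponent of the Binary Adversarial Wiretap Channel of Type II on an Interval of Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the binary adversarial wiretap channel of type II, an adversary reads a fraction $r$ and flips a fraction $p$ of the $n$ transmitted bits. Ruzomberka, Nikbakht, Brinton, Love and Poor showed that pseudolinear codes achieve every rate $R<1-H_2(p)-r$ with exponentially small semantic leakage. We ask how small this leakage can be made by any code. Let $\Delta=1-H_2(p)-r-R$. For $0<r<1-2\sqrt{p(1-p)}$ and $\Delta$ in an explicit nonempty interval, we prove that every sufficiently long code of rate $R$ with error probability at most $1/2$ leaks at least $2^{-\Delta n}/\mathrm{poly}(n)$ bits. Pseudolinear codes with independence parameter $2n$ meet this bound up to a polynomial factor, so the optimal secrecy exponent on the interval is exactly $\Delta$. For $p=0$ and every $r\in(0,1)$, the interval covers all rates sufficiently close to capacity from below. For $p>0$ it is bounded away from $\Delta=0$. The main tool is a comparison lemma: reading a fixed number of random coordinates reveals, up to a polynomial factor, at least as much as seeing the whole word through a certain additive noise.

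## I. Introduction

Alice encodes a message into $n$ bits and sends them to Bob. A computationally unbounded adversary, who knows the code, reads any $rn$ of the bits and then flips up to $pn$ bits of its choice. This is the binary adversarial wiretap channel of type II, or $(p,r)$-AWTC II [1], [2]. A code of a given rate is judged by two quantities:

1. (*Reliability*) the probability that Bob outputs the wrong message;
2. (*Secrecy*) the information that the bits read carry about the message.

Wang [3] proved that at every rate $R<1-H_2(p)-r$, the first quantity can be made $o(1)$ and the second $2^{-\Omega(n)}$. Ruzomberka, Nikbakht, Brinton, Love and Poor [4] obtained the same guarantee from pseudolinear codes, which have short descriptions. They also showed that for $p=0$, every long linear code of rate above $\max\{1-2r,0\}$ either leaks a whole bit or is unreliable. Non-linearity thus lowers the leakage from one bit to $2^{-\Omega(n)}$. How much lower can it go?

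The usual converse arguments do not answer this. Against a memoryless eavesdropper, one can bound the leakage from below using the rare event that its channel is unusually good. A type II adversary never sees more than $rn$ bits, so there is no such event. Indeed, over large alphabets and with $p=0$, maximum distance separable codes reach capacity with zero leakage. A lower bound must use the binary alphabet.

In this paper, we determine the least possible leakage on an interval of rates, up to a factor polynomial in $n$. Put
$$\Delta=1-H_2(p)-r-R. \tag{1}$$
For $0<r<1-2\sqrt{p(1-p)}$ we give an explicit interval of values of $\Delta$ on which the answer is $2^{-\Delta n}$. The lower bound allows any encoder, any amount of private randomness and any decoder with error probability at most $1/2$. Pseudolinear codes attain it. For $p=0$, which is the channel of Ozarow and Wyner, the interval of rates extends up to capacity. For $p>0$ it stops short of $1-H_2(p)-r$.

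The proof supplies the missing rare event. We construct an additive noise $\mathbf E$ such that $\mathbf X\oplus\mathbf E$ reveals at most polynomially more about the message than $rn$ random coordinates of the codeword $\mathbf X$ do. This noise is occasionally light. When it is, Bob's own decoder turns $\mathbf X\oplus \mathbf E$ into a short list that is likely to contain the message. At the right noise weight, the resulting bound matches random coding.

## II. Preliminaries, Results & Related Work

### A. Notation

Logarithms are to base 2, $H_2$ is the binary entropy function, and $D(\cdot\|\cdot)$ is relative entropy. We put $\eta(x)=x\log x$, with $\eta(0)=0$. For $\mathbf x\in\{0,1\}^n$, $|\mathbf x|$ is the Hamming weight and $\mathbf x_{\mathcal S}$ is the restriction to $\mathcal S\subseteq[n]$. The symbol $\mathbb E_{\mathcal S}$ denotes the average over all subsets of $[n]$ of size $rn$.

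We write $a\lesssim b$ if $a\le n^{K}b$ for all $n\ge2$, where $K$ is an absolute constant. We write $a\asymp b$ if also $b\lesssim a$. We use two standard estimates. First, $n\eta(x)$ changes by $O(\log n)$ when $x\in[0,2]$ changes by $O(1/n)$. Second, for integers $0\le b\le a\le n$ and reals $0\le\beta\le\alpha\le 1$ with $a=\alpha n+O(1)$ and $b=\beta n+O(1)$,
$$\binom ab\asymp 2^{n[\eta(\alpha)-\eta(\beta)-\eta(\alpha-\beta)]}. \tag{2}$$

### B. Setup

*Code:* A code $\mathcal C_n$ consists of a finite message set $\mathcal M$, a stochastic encoder $P_{\mathbf X|M}$ with outputs in $\{0,1\}^n$, and a decoder $\{0,1\}^n\to\mathcal M$. Its rate is $R=\frac1n\log|\mathcal M|$. An $[n,Rn,R'n]$ code is the special case $\mathbf X=\mathbf x(M,W)$, where $W$ is a private uniform key of $R'n$ bits.

*Channel:* Let $p\in[0,1/2)$. The adversary chooses $\mathcal S\subseteq[n]$ of size $rn$, observes $\mathbf X_{\mathcal S}$, and adds to $\mathbf X$ a vector of weight at most $pn$. Both choices may be randomized. In statements about a single $n$, we assume that $rn$ is an integer. In asymptotic statements the adversary reads $\lfloor rn\rfloor$ bits.

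*Secrecy:* As in [4], the semantic leakage is
$$\mathrm{Sem}(\mathcal C_n)=\max_{P_M,\ |\mathcal S|=rn} I(M;\mathbf X_{\mathcal S}).$$

*Reliability:* $P^{\max}_{\mathrm{error}}(\mathcal C_n)$ is the probability of a decoding error, maximized over messages and adversaries. A family of codes is reliable if this probability tends to $0$.

*Secrecy Exponent:* $\mathrm{Exp}(p,r,R)$ is the supremum of $\liminf_n-\frac1n\log\mathrm{Sem}(\mathcal C_n)$ over reliable families of rate at least $R$.

### C. Results

We first record how little pseudolinear codes leak.

**Definition 1** (Pseudolinear code [6], [4]). Fix vectors $\mathbf h(m,w)\in\{0,1\}^L$, with $L=O(kn)$, such that $\mathbf h(0,0)=\mathbf 0$ and any $k$ or fewer of the others are linearly independent. The columns of a BCH parity check matrix are an example. An $[n,Rn,R'n,k]$ pseudolinear code is an $[n,Rn,R'n]$ code of the form $\mathbf x(m,w)=\mathbf h(m,w)G$ with $G\in\{0,1\}^{L\times n}$.

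**Theorem 1.** *Let $k\ge4$ be even, and let $Rn\geq1$ and $R'n\ge rn$ be integers such that $\epsilon\triangleq1-H_2(p)-R-R'\ge1/k$. There is an $[n,Rn,R'n,k]$ pseudolinear code with*
$$\mathrm{Sem}(\mathcal C_n)\le 50k^2\,2^{-(R'-r-4/k)n},\qquad P^{\max}_{\mathrm{error}}(\mathcal C_n)\le k^2\,2^{-(R'-r)n}+2k\,2^{-(\epsilon-6/k)n}.$$

This is a quantitative form of [4, Theorem 2], and Section III proves it by standard methods. Fix $R>0$ with $\Delta>0$. For constant $k>11/\Delta$, taking $\epsilon=7/k+o(1)$ gives a reliable family with exponent at least $\Delta-11/k$. Taking $k=2n$ and $2\log n\le \epsilon n<2\log n+1$ gives a reliable family, described by $O(n^3)$ bits, with
$$\mathrm{Sem}(\mathcal C_n)=O\big(n^4\,2^{-\Delta n}\big). \tag{3}$$

Our main result is a converse to (3). Define
$$\lambda(r)=\frac{1-\sqrt{r(2-r)}}2,\qquad \Gamma(r)=\frac{1-r-H_2(\lambda(r))}2,$$
$$r_p=1-2\sqrt{p(1-p)},\qquad \Gamma_0(p,r)=\frac r{r_p}\,\Gamma(r_p).$$
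The function $\lambda$ is decreasing and $\lambda(r_p)=p$. The function $\Gamma$ is strictly concave on $[0,1]$ and vanishes at both ends (see the Appendix). Hence $\Gamma(r)/r$ is strictly decreasing, and $0\le\Gamma_0(p,r)<\Gamma(r)$ whenever $0<r<r_p$. For $p=0$ we have $r_p=1$ and $\Gamma_0=0$.

**Theorem 2.** *There is an absolute constant $K$ with the following property. Let $n\ge2$, $p\in[0,1/2)$, $0<r<r_p$, and*
$$\Gamma_0(p,r)\le\Delta\le\Gamma(r)-K\frac{\log n}n. \tag{4}$$
*Every code $\mathcal C_n$ of rate at least $1-H_2(p)-r-\Delta$ with $P^{\max}_{\mathrm{error}}(\mathcal C_n)\le1/2$ on the $(p,r)$-AWTC II satisfies*
$$\mathrm{Sem}(\mathcal C_n)\ge n^{-K}\,2^{-\Delta n}.$$

The proof, in Section V, uses only a uniform message, a uniformly random read set, and errors chosen independently of the codeword. The bound therefore also holds for strong secrecy and average error probability. Together with (3) and the continuity of $\Gamma$, it gives the exponent.

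**Corollary 1.** *Fix $p\in[0,1/2)$, $0<r<r_p$, and a rate $R$ whose gap (1) satisfies $\Gamma_0(p,r)<\Delta<\Gamma(r)$. As $n\to\infty$, the least semantic leakage of a code with rate at least $R$ and error probability at most $1/2$ is $2^{-\Delta n\pm O(\log n)}$. Moreover,*
$$\mathrm{Exp}(p,r,R)=1-H_2(p)-r-R.$$

Here are three examples, with the ranges rounded inward.

| $p$ | $r$ | $1-H_2(p)-r$ | Rates covered |
|---|---|---|---|
| $0$ | $0.5$ | $0.5$ | $0.428\le R<0.5$ |
| $0$ | $0.9$ | $0.1$ | $0.063\le R<0.1$ |
| $0.01$ | $0.5$ | $0.419\ldots$ | $0.347\le R\le0.382$ |

The secrecy proofs in [3] and [4] use soft covering [5]: the $2^{R'n}$ codewords of each message look nearly uniform on every $rn$ coordinates. Our argument also limits the accuracy of this step, which does not involve $p$.

**Corollary 2.** *Let $n\geq 2$, $0<r<1$ and $0\le R'-r\le\Gamma(r)-K\frac{\log n}n$. Every random vector $\mathbf U\in\{0,1\}^n$ that takes at most $2^{R'n}$ values satisfies*
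$$\mathbb E_{\mathcal S}\,D\big(P_{\mathbf U_{\mathcal S}}\,\big\|\,\mathrm{Unif}(\{0,1\}^{rn})\big)\ge n^{-K}\,2^{-(R'-r)n}.$$

**Remark 1.** Some upper limit on $\Delta$ is necessary. If $p=0$, $r<1/2$ and $R<1-H_2(r)$, then coset coding [1] based on a Gilbert–Varshamov code has zero leakage. We do not claim that the limits in (4) are the best possible.

### D. Related Work

*Secrecy Exponents:* For memoryless wiretap channels, Hayashi [9] gave achievable exponents. Bastani Parizi, Telatar and Merhav [10] found the exact exponents of random ensembles, and Yagli and Cuff [11] did so for soft covering in total variation. These results leave room for better codes, and Watanabe [12] showed that expurgation can improve the exponent of privacy amplification. Converses for arbitrary codes appear in Yang, Schaefer and Poor [13] and, for memoryless soft covering, in He, Pradhan and Winter [14]. For type II channels, the closest converse is the one for linear codes in [4, Theorem 1]. We know of no earlier determination of a finite positive optimal exponent for these channels. In secret sharing, the obstruction to perfect privacy with one-bit shares is studied in [15], and Lin et al. [16] bypass it by allowing small errors.

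*Comparison of Channels:* Samorodnitsky [17] and Polyanskiy and Wu [18] bounded the information passed by a binary symmetric channel with crossover probability $q$ by that in a random set containing each coordinate independently with probability $(1-2q)^2$. Such a set can exceed the adversary's budget, so their inequality involves $\mathrm{Sem}(\mathcal C_n)$ only up to an additive error. Lemma 2 below is a counterpart for sets of fixed size, and it has no additive error. Passing from $\chi^2$-divergence to relative entropy follows Makur and Polyanskiy [19]. Integrating biased Fourier coefficients over the bias is a device from analysis on the cube; see Ivanisvili, van Handel and Volberg [20].

*Error Exponents:* In Section V we restrict attention to a subset of coordinates and pay for the rest with a list, as in the straight-line bound of Shannon, Gallager and Berlekamp [21]. The quantity $H_2(\lambda(r))$ is the first linear programming bound [22] at relative distance $r/2$, although we do not use that bound. Barg and McGregor [23] used linear programming bounds to show that, for a range of binary symmetric channels, the straight part of the random coding error exponent is tight on an interval. Corollary 1 is a statement of that kind for leakage.

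## III. Proof of Theorem 1

*Code Distribution:* Draw $G$ and $\mathbf s\in\{0,1\}^n$ uniformly and independently, and set $\mathbf x(m,w)=\mathbf h(m,w)G\oplus\mathbf s$. Any $k$ of the vectors $(\mathbf h(m,w),1)$ are linearly independent, so the codewords are uniform and $k$-wise independent. Bob decodes to a nearest codeword. The shift $\mathbf s$ affects neither the leakage nor the error bound below, and we remove it at the end. Put $\mu=2^{(R'-r)n}\ge1$.

**Lemma 1** (Bellare and Rompel [24, Lemma 2.3]). *Let $k\ge4$ be even, and let $T$ be a sum of $k$-wise independent $[0,1]$-valued random variables with $\mathbb ET=\mu$. For $A>0$,*
$$\mathbb P(|T-\mu|\ge A)\le8\left(\frac{k\mu+k^2}{A^2}\right)^{k/2}.$$

*Secrecy Analysis:* For each of the at most $2^{2n}$ triples $(m,\mathcal S,\mathbf z)$, apply Lemma 1 to the number of keys $w$ with $\mathbf x(m,w)_{\mathcal S}=\mathbf z$. Take $A^2=32k^2\mu\,2^{4n/k}$. Except with probability $8\cdot4^{-k}\le1/32$, all these numbers are within $A$ of $\mu$. Relative entropy is at most $\log e$ times the $\chi^2$-divergence, so
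$$\mathrm{Sem}(\mathcal C_n)\le\max_{m,\mathcal S}D\big(P_{\mathbf X_{\mathcal S}|M=m}\,\|\,\mathrm{Unif}\big)\le\frac{A^2}{\mu^2}\log e\le\frac{50k^2\,2^{4n/k}}{\mu}.$$

*Reliability Analysis:* As in [3], [7], [8], we count codewords that agree with the adversary's view and can be confused with another codeword. The probability that some ball of radius $pn$ contains the codewords of $k$ distinct pairs $(m,w)$ is at most $2^{n-k\epsilon n}/k!\le1/24$.

Fix $(m,\mathcal S,\mathbf z,\mathbf e)$ with $|\mathbf e|\le pn$. Call $(m',w')$ a *witness* for the key $w$ if
$$m'\ne m,\qquad \mathbf x(m,w)_{\mathcal S}=\mathbf z,\qquad |\mathbf x(m,w)\oplus\mathbf e\oplus\mathbf x(m',w')|\le pn.$$
Let $a=k/2$, and let $T$ count the sequences of $a$ distinct keys equipped with $a$ distinct witnesses. Each candidate sequence involves $k$ distinct message-key pairs, so $\mathbb ET\le(\mu2^{-\epsilon n})^a$. There are at most $2^{3n}$ choices of $(m,\mathcal S,\mathbf z,\mathbf e)$. By Markov's inequality, except with probability $1/4$, all of them have $T\le4\cdot2^{3n}(\mu2^{-\epsilon n})^a$.

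*Combining the Bounds:* Since $1/32+1/24+1/4<1$, some code avoids all three exceptional events. For this code, suppose that $b$ keys have a witness. Keys that share a witness have their codewords in one ball of radius $pn$. Hence at least $b/k$ keys can be given distinct witnesses, and $T\ge(b/k-a)^a$ if $b/k\ge a$. It follows that
$$b\le k^2/2+2k\mu\,2^{6n/k-\epsilon n}.$$
A decoding error requires a witness for Alice's key. Summing over the $2^{rn}$ views $\mathbf z$ and dividing by the $2^{R'n}$ keys gives the stated error bound. ∎

## IV. A Comparison Lemma for Read Sets of Fixed Size

*Notation:* In this section $n$ is odd, $t=rn$ is even, and $2\le t<n$. Put $c_\ell=|1-2\ell/n|$. For $s\in[0,1)$, define $J_s(c)=0$ for $0\le c<\sqrt s$, and for $\sqrt s\le c\le1$ define
$$2J_s(c)=\eta(1+c)+\eta(1-c)-\eta(c+s)+\eta(c-s)+\eta(s)-\eta(1-s). \tag{5}$$
The Appendix shows that $J_s$ is nondecreasing in $c$, that $J_s(\sqrt s)=0$, and that for $s\in(0,1)$,
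$$J_s\big(1-2\lambda(s)\big)=\Gamma(s). \tag{6}$$

**Lemma 2** (Comparison lemma). *There is a random vector $\mathbf E\in\{0,1\}^n$, uniform conditionally on its weight, such that:*

1. *$\mathbb P(|\mathbf E|=\ell)\gtrsim2^{-nJ_r(c_\ell)}$ for $0\le\ell\le n$;*
2. *for every pair $(M,\mathbf X)$ independent of $\mathbf E$, with $M$ finitely valued and $\mathbf X\in\{0,1\}^n$,*
$$I(M;\mathbf X\oplus\mathbf E)\lesssim\mathbb E_{\mathcal S}\,I(M;\mathbf X_{\mathcal S}).$$

### A. Overview of Proof of Lemma 2

We show that an observer of $\mathbf x_{\mathcal S}$ can estimate the mean of any statistic of $\mathbf x\oplus\mathbf E$ without bias and with a comparable second moment. This is enough for part 2.

**Lemma 3** (Sufficient condition). *Let $\mathbf E$ have full support and let $B>0$. Suppose that for every $\phi:\{0,1\}^n\to\mathbb R$ there are functions $F_{\mathcal S}$, each depending only on $\mathbf x_{\mathcal S}$, such that for all $\mathbf x$,*
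$$\mathbb E_{\mathcal S}F_{\mathcal S}(\mathbf x)=\mathbb E\,\phi(\mathbf x\oplus\mathbf E),\qquad \mathbb E_{\mathcal S}F_{\mathcal S}(\mathbf x)^2\le B\,\mathbb E\,\phi(\mathbf x\oplus\mathbf E)^2. \tag{7}$$
*Then $I(M;\mathbf X\oplus\mathbf E)\le B\,\mathbb E_{\mathcal S}I(M;\mathbf X_{\mathcal S})$ for every $(M,\mathbf X)$ as in Lemma 2.*

*Proof.* For a distribution $\nu$ and a real function $\sigma$ that vanishes outside its support, put $\chi(\sigma,\nu)=\sum\sigma^2/\nu$, summed over that support. Let $\tilde\sigma,\tilde\nu$ be the convolutions with the law of $\mathbf E$, and let $\sigma_{\mathcal S},\nu_{\mathcal S}$ be the marginals on $\mathcal S$. For $\phi=\tilde\sigma/\tilde\nu$,
$$\chi(\tilde\sigma,\tilde\nu)=\sum_{\mathbf x}\sigma(\mathbf x)\,\mathbb E\,\phi(\mathbf x\oplus\mathbf E)=\sum_{\mathbf x}\nu(\mathbf x)\,\mathbb E\,\phi(\mathbf x\oplus\mathbf E)^2.$$
By (7) and Cauchy–Schwarz,
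$$\chi(\tilde\sigma,\tilde\nu)=\mathbb E_{\mathcal S}\sum_{\mathbf z}\sigma_{\mathcal S}(\mathbf z)F_{\mathcal S}(\mathbf z)\le\big(\mathbb E_{\mathcal S}\,\chi(\sigma_{\mathcal S},\nu_{\mathcal S})\big)^{1/2}\big(B\,\chi(\tilde\sigma,\tilde\nu)\big)^{1/2}.$$
Thus $\chi(\tilde\sigma,\tilde\nu)\le B\,\mathbb E_{\mathcal S}\chi(\sigma_{\mathcal S},\nu_{\mathcal S})$. If $P$ is absolutely continuous with respect to $Q$, Taylor's formula gives
$$D(P\|Q)=\log e\int_0^1(1-\xi)\,\chi\big(P-Q,\ Q+\xi(P-Q)\big)\,d\xi.$$
Hence $D(\tilde P\|\tilde Q)\le B\,\mathbb E_{\mathcal S}D(P_{\mathcal S}\|Q_{\mathcal S})$. Take $P=P_{\mathbf X|M=m}$ and $Q=P_{\mathbf X}$, and average over $m$. ∎

We build the estimators from the following functions. For $\mathcal T\subseteq[n]$ and $\tau\in(0,1)$, let
$$\psi_{\mathcal T,\tau}(\mathbf x)=\big(\tau(1-\tau)\big)^{(n-|\mathcal T|)/2}\sum_{\mathbf e\in\{0,1\}^n}(1-\tau)^{|\mathcal T|-|\mathbf e_{\mathcal T}|}(-\tau)^{|\mathbf e_{\mathcal T}|}\,\phi(\mathbf x\oplus\mathbf e),$$
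$$\Psi_{\mathcal T}(\mathbf x)=\int_0^1\psi_{\mathcal T,\tau}(\mathbf x)\,\frac{d\tau}{\sqrt{\tau(1-\tau)}}.$$
Both depend only on $\mathbf x_{\mathcal T}$. Their kernels have alternating signs, but summing $\Psi_{\mathcal T}$ over all sets of a given even size leaves a nonnegative kernel (Lemma 4). These kernels define the noise. We bound its weight distribution from below (Lemma 5) and the second moment from above (Lemma 6). The same function $J_r$ appears in both bounds.

### B. Proof of Lemma 2

**Lemma 4.** *Let $0\le j\le t$ be even and let $h=(n-j-1)/2$. Then*
$$\sum_{|\mathcal T|=j}\Psi_{\mathcal T}(\mathbf x)=\sum_{\mathbf e}g_j(|\mathbf e|)\,\phi(\mathbf x\oplus\mathbf e),\qquad g_j(\ell)=\binom nj\frac{(h!)^2}{n!}\prod_{i=h+1}^{h+j}(i-\ell).$$
*In particular, $g_j(\ell)=g_j(n-\ell)\ge0$ for every integer $\ell$.*

*Proof.* If $|\mathbf e_{\mathcal T}|=a$, the coefficient of $\phi(\mathbf x\oplus\mathbf e)$ in $\Psi_{\mathcal T}(\mathbf x)$ is
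$$(-1)^a\int_0^1\tau^{h+a}(1-\tau)^{h+j-a}\,d\tau=(-1)^a\frac{(h+a)!\,(h+j-a)!}{n!}.$$
For $|\mathbf e|=\ell$, the sum of these coefficients over $\mathcal T$ is $f(\ell)/n!$, where
$$f(\ell)=\sum_{a=0}^j(-1)^a\binom\ell a\binom{n-\ell}{j-a}(h+a)!\,(h+j-a)!.$$
This is a polynomial in $\ell$ of degree at most $j$. Write $(x)_b=x(x-1)\cdots(x-b+1)$. For integers $h+1\le\ell\le h+j$,
$$f(\ell)=\frac{\ell!\,(n-\ell)!}{j!}\sum_{a=0}^j(-1)^a\binom ja\,(h+a)_{\ell-h-1}\,(h+j-a)_{h+j-\ell}.$$
The sum is the $j$th finite difference of a polynomial in $a$ of degree $j-1$, so it is zero. These $j$ roots and the value $f(0)=\binom nj h!\,(h+j)!$ determine $f$ and give the formula.

The roots are an even number of consecutive integers, placed symmetrically about $n/2$. This gives the last assertion. ∎

Define the law of $\mathbf E$ by
$$\omega(\ell)=\sum_{\substack{0\le j\le t\\ j\text{ even}}}\binom nj^{-1/2}g_j(\ell),\qquad \Sigma=\sum_{\mathbf e}\omega(|\mathbf e|),\qquad \mathbb P(\mathbf E=\mathbf e)=\frac{\omega(|\mathbf e|)}\Sigma.$$
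The term $j=0$ gives it full support.

**Lemma 5.** *For $0\le \ell\le n$, we have $\binom n\ell\,\omega(\ell)\gtrsim2^{-nJ_r(c_\ell)}$.*

*Proof.* By symmetry, assume $\ell<n/2$ and put $c=c_\ell$. Keep only the term $j=\min\{t,\,2\lfloor c^2n/2\rfloor\}$, and let $s=j/n\le c^2$. Since $j$ is even and $j\le cn=n-2\ell$, which is odd, we have $\ell\le h$. Therefore
$$\binom n\ell\omega(\ell)\ \ge\ \binom n\ell\binom nj^{-1/2}\frac{(h!)^2}{(2h+1)!}\binom{h+j-\ell}j.$$
Here $h+j-\ell=\frac{(c+s)n-1}2$. By (2), the logarithms of the four factors are, up to $O(\log n)$, equal to $n$ times
$$1-\frac{\eta(1+c)+\eta(1-c)}2,\qquad \frac{\eta(s)+\eta(1-s)}2,\qquad s-1,\qquad \frac{\eta(c+s)-\eta(c-s)}2-s-\eta(s).$$
These four terms add up to $-J_s(c)$. If $c^2\ge r$, then $s=r$ and we are done. Otherwise $|s-c^2|\le2/n$, and so $nJ_s(c)=nJ_{c^2}(c)+O(\log n)=O(\log n)$. ∎

**Lemma 6.** *Fix $\mathbf x$, and let $A_\ell$ be the average of $\phi(\mathbf x\oplus\mathbf e)^2$ over $|\mathbf e|=\ell$. Then*
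$$\sum_{|\mathcal T|\le t}\Psi_{\mathcal T}(\mathbf x)^2\le\pi^2(n+1)\sum_{\ell=0}^n2^{-2nJ_r(c_\ell)}A_\ell.$$

*Proof.* Split $\phi(\mathbf x\oplus\cdot)$ into its $n+1$ weight layers. The measure in the definition of $\Psi_{\mathcal T}$ has mass $\pi$. By Cauchy–Schwarz, it suffices to prove that if $\phi(\mathbf x\oplus\cdot)$ is supported on weight $\ell$, then for every $\tau$,
$$\sum_{|\mathcal T|\le t}\psi_{\mathcal T,\tau}(\mathbf x)^2\le2^{-2nJ_r(c_\ell)}A_\ell. \tag{8}$$
Complementing $\mathbf e$ and replacing $\tau$ by $1-\tau$ multiplies the kernel of $\psi_{\mathcal T,\tau}$ by $(-1)^{|\mathcal T|}$. We may therefore assume $\ell<n/2$. Put $c=c_\ell$.

Consider the column vectors $u=(1-\tau,-\tau)^\top$ and $v=\sqrt{\tau(1-\tau)}\,(1,1)^\top$. Then $\psi_{\mathcal T,\tau}(\mathbf x)$ is the inner product of $\phi(\mathbf x\oplus\cdot)$ with the tensor product that has $u$ on $\mathcal T$ and $v$ elsewhere. Since $uu^\top+vv^\top=\mathrm{diag}(1-\tau,\tau)$,
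$$\sum_{\mathcal T\subseteq[n]}\psi_{\mathcal T,\tau}(\mathbf x)^2=\binom n\ell(1-\tau)^{n-\ell}\tau^\ell A_\ell\le A_\ell.$$
This proves (8) when $c\le\sqrt r$.

Now suppose $c>\sqrt r$, and let $\kappa,y>0$. The inequality $(a+b)^2\le(1+y)(a^2+b^2/y)$ gives, in the positive semidefinite order,
$$uu^\top+(1+\kappa)vv^\top\preceq\mathrm{diag}(q_0,q_1),$$
$$q_0=1-\tau+\kappa\tau(1-\tau)(1+y),\qquad q_1=\tau+\kappa\tau(1-\tau)(1+y)/y.$$
Tensor powers preserve this order between positive semidefinite matrices. Hence
$$\sum_{\mathcal T\subseteq[n]}(1+\kappa)^{n-|\mathcal T|}\psi_{\mathcal T,\tau}(\mathbf x)^2\le\binom n\ell q_0^{n-\ell}q_1^\ell A_\ell\le y^{-2\ell}(q_0+y^2q_1)^nA_\ell.$$
Maximizing a quadratic in $\tau$ gives
$$q_0+y^2q_1=1-(1-y^2)\tau+\kappa(1+y)^2\tau(1-\tau)\le(1+\kappa)\Lambda,\qquad \Lambda\triangleq\frac{(1+y)^2+(1-y)^2/\kappa}4.$$
Keeping only the sets with $|\mathcal T|\le t$, we obtain
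$$\sum_{|\mathcal T|\le t}\psi_{\mathcal T,\tau}(\mathbf x)^2\le\big[(1+\kappa)^r\,y^{-(1-c)}\Lambda\big]^nA_\ell. \tag{9}$$
Choose
$$\kappa=\frac{c^2-r}{r(1-r)},\qquad y=\frac{(c+r)(1-c)}{(c-r)(1+c)},$$
letting $y\downarrow0$ in (9) if $c=1$. Then
$$\frac{1+y}2=\frac{c(1-r)}{(c-r)(1+c)},\qquad \frac{1-y}2=\frac{c^2-r}{(c-r)(1+c)},$$
$$1+\kappa=\frac{(c+r)(c-r)}{r(1-r)},\qquad \Lambda=\frac{(1-r)(c+r)}{(c-r)(1+c)^2}.$$
The logarithm of the bracket in (9) is therefore
$$\eta(c+r)-\eta(c-r)-\eta(1+c)-\eta(1-c)-\eta(r)+\eta(1-r)=-2J_r(c),$$
which proves (8). ∎

To finish the proof of Lemma 2, set
$$F_{\mathcal S}=\frac1\Sigma\sum_{\substack{0\le j\le t\\ j\text{ even}}}\binom nj^{1/2}\binom tj^{-1}\sum_{\mathcal T\subseteq\mathcal S,\ |\mathcal T|=j}\Psi_{\mathcal T}.$$
A uniform $j$-subset of a uniform $\mathcal S$ is a uniform $j$-subset of $[n]$. Lemma 4 therefore gives the equality in (7). For the second moment,
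$$\mathbb E_{\mathcal S}F_{\mathcal S}(\mathbf x)^2\overset{(a)}\le\frac{n}{\Sigma^2}\sum_{|\mathcal T|\le t}\Psi_{\mathcal T}(\mathbf x)^2\overset{(b)}\lesssim\frac1{\Sigma^2}\sum_\ell\binom n\ell\omega(\ell)A_\ell=\frac1\Sigma\,\mathbb E\,\phi(\mathbf x\oplus\mathbf E)^2, \tag{10}$$
where (a) is Cauchy–Schwarz, and (b) uses Lemma 6, the inequality $J_r\ge0$, and Lemma 5.

For $\phi\equiv1$, the left side of (10) is at least $1$, so $\Sigma\lesssim1$. Lemma 5 at $\ell=(n-1)/2$, where $c_\ell=1/n\le\sqrt r$, gives $\Sigma\gtrsim1$. Part 1 now follows from Lemma 5, and part 2 from (10) and Lemma 3. ∎

## V. Proof of Theorem 2

We prove a version that allows Bob to output a list.

**Lemma 7.** *There is an absolute constant $K$ such that the following holds for $n,p,r,\Delta$ as in Theorem 2. Let $M$ be uniform on a finite set $\mathcal M$ and jointly distributed with $\mathbf X\in\{0,1\}^n$. Suppose that lists $\mathcal D(\mathbf y)\subseteq\mathcal M$ satisfy*
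$$|\mathcal D(\mathbf y)|\le|\mathcal M|\,2^{-(1-H_2(p)-r-\Delta)n}\quad\text{for all }\mathbf y\in\{0,1\}^n,$$
$$\mathbb P\big(M\in\mathcal D(\mathbf X\oplus\mathbf e)\big)\ge1/2\quad\text{for every fixed }\mathbf e\text{ with }|\mathbf e|\le pn.$$
*Then $\mathbb E_{\mathcal S}I(M;\mathbf X_{\mathcal S})\ge n^{-K}2^{-\Delta n}$.*

Theorem 2 is the case in which $\mathcal D(\mathbf y)$ consists of Bob's estimate alone. For Corollary 2, take $p=0$ and $\Delta=R'-r$. Let $M$ be uniform on $\{0,1\}^n$ and independent of $\mathbf U$, and put $\mathbf X=M\oplus\mathbf U$ and $\mathcal D(\mathbf y)=\mathbf y\oplus\mathrm{supp}(\mathbf U)$. Then $I(M;\mathbf X_{\mathcal S})=rn-H(\mathbf U_{\mathcal S})$, which is the divergence in the corollary. It remains to prove Lemma 7.

### A. Choice of Parameters

Let $K_0\ge1$ be an absolute constant, fixed below, and require $K\ge K_0+2$. Let $t$ be the largest even integer not exceeding $rn$. The Appendix gives $|\Gamma'|\le1/2$, so $\Gamma(r)\le r/2$. Condition (4) then forces $t\ge2$.

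For real $x\ge t$, put $\gamma(x)=x\,\Gamma(t/x)$. Then $\gamma(t)=0$, $|\gamma'|\le1$, and $\gamma(n)\ge n\Gamma(r)-1/2$. The largest odd integer $n'\le n$ exceeds $t$, and by (4),
$$\gamma(n')\ge n\Gamma(r)-3/2\ge\Delta n+K_0\log n.$$
Let $N$ be the least odd integer above $t$ with $\gamma(N)\ge\Delta n+K_0\log n$, and write $\gamma=\gamma(N)$. Then $N\le n$ and
$$\Delta n+K_0\log n\le\gamma\le\Delta n+K_0\log n+2. \tag{11}$$

Put $s=t/N$ and $\ell=\lceil N\lambda(s)\rceil$. The lower limit in (4) gives
$$\frac{\Gamma(s)}s=\frac\gamma t>\frac\Delta r\ge\frac{\Gamma(r_p)}{r_p}.$$
Hence $s<r_p$ and $\lambda(s)>p$. Also $N-2N\lambda(s)=\sqrt{t(2N-t)}>2$. Thus
$$p<\ell/N<1/2. \tag{12}$$

### B. The Noisy Observation

Fix any $\mathcal V\subseteq[n]$ of size $N$. Let $\mathbf E$ be independent of $(M,\mathbf X)$. On $\mathcal V$ it has the law of Lemma 2, for blocklength $N$ and read size $t$. Outside $\mathcal V$ it consists of independent uniform bits. Put $\mathbf Y=\mathbf X\oplus\mathbf E$. By Lemma 2,
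$$I(M;\mathbf Y)=I(M;\mathbf Y_{\mathcal V})\lesssim\binom Nt^{-1}\sum_{\mathcal T\subseteq\mathcal V,\ |\mathcal T|=t}I(M;\mathbf X_{\mathcal T}). \tag{13}$$
Let $\Omega=\{\mathbf e\in\{0,1\}^n:|\mathbf e_{\mathcal V}|=\ell\}$. Given $\mathbf E\in\Omega$, the noise is uniform on $\Omega$. Lemma 2, the monotonicity of $J_s$, and (6) give
$$\mathbb P(\mathbf E\in\Omega)\gtrsim2^{-NJ_s(1-2\ell/N)}\ge2^{-\gamma}. \tag{14}$$
By the definition of $\Gamma$,
$$|\Omega|\lesssim2^{NH_2(\lambda(s))+n-N}=2^{n-t-2\gamma}. \tag{15}$$

### C. Covering Analysis

We claim that there is a set $\mathcal U\subseteq\{0,1\}^n$ with
$$|\mathcal U|\lesssim|\Omega|\,2^{-nH_2(p)} \tag{16}$$
such that at least half of $\Omega$ lies within distance $pn$ of $\mathcal U$.

By (12), some $\theta\in[0,1/2]$ satisfies $\theta(1-p)+(1-\theta)p=\ell/N$. Put
$$i=\lfloor p\theta N\rfloor,\qquad j=\lfloor p(1-\theta)N\rfloor,\qquad w=\ell+i-j.$$
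Then $i\le w\le N-j$ and $|w-\theta N|\le1$. Take any $\mathbf u$ with $|\mathbf u_{\mathcal V}|=w$. Flip $i$ of its ones in $\mathcal V$, $j$ of its zeros in $\mathcal V$, and $\lfloor p(n-N)\rfloor$ bits outside $\mathcal V$. This uses at most $pn$ flips and lands in $\Omega$. By (2), the number $b$ of points of $\Omega$ within distance $pn$ of $\mathbf u$ satisfies
$$b\ge\binom wi\binom{N-w}j\binom{n-N}{\lfloor p(n-N)\rfloor}\gtrsim2^{nH_2(p)}.$$
By symmetry, a uniformly random such $\mathbf u$ covers each point of $\Omega$ with probability $b/|\Omega|$. So $\lceil|\Omega|/b\rceil\le 2|\Omega|/b$ independent choices cover an expected fraction of at least $1-1/e>1/2$. This proves the claim.

### D. Leakage Analysis

Consider the test
$$\mathcal A=\Big\{(m,\mathbf y):\ m\in\bigcup_{\mathbf u\in\mathcal U}\mathcal D(\mathbf y\oplus\mathbf u)\Big\}.$$
Let $\alpha$ and $\beta$ be its probabilities under $P_{M\mathbf Y}$ and $P_MP_{\mathbf Y}$, respectively.

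Condition on $\mathbf E=\mathbf e$, where $\mathbf e$ is within distance $pn$ of some $\mathbf u\in\mathcal U$. Then $\mathbf Y\oplus\mathbf u$ is $\mathbf X$ plus a fixed vector of weight at most $pn$, so the test accepts with probability at least $1/2$. By (14),
$$\alpha\ge\tfrac14\,\mathbb P(\mathbf E\in\Omega)\ge n^{-K_1}2^{-\gamma}.$$
On the other hand, (15), (16) and $rn-t\le1$ give
$$\beta\le|\mathcal U|\,2^{-(1-H_2(p)-r-\Delta)n}\le n^{K_2}\,2^{\Delta n-2\gamma}.$$
The absolute constants $K_1,K_2\geq 0$ do not depend on $K_0$. Set $K_0=K_1+K_2+3$. Then (11) gives $\alpha/\beta\ge n^3\ge8$. By data processing,
$$I(M;\mathbf Y)\ge\alpha\log\frac\alpha\beta+(1-\alpha)\log(1-\alpha)\ge(3-\log e)\,\alpha\gtrsim2^{-\Delta n},$$
where the last step uses the upper bound in (11).

Combine this with (13) and average over $\mathcal V$. The mean of $I(M;\mathbf X_{\mathcal T})$ over all $t$-subsets of $[n]$ is then $\gtrsim2^{-\Delta n}$. Reading $rn\ge t$ random coordinates reveals at least as much. Taking $K$ large enough proves Lemma 7, and with it Theorem 2. ∎

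## VI. Conclusion

For $0<r<r_p$ and $\Gamma_0(p,r)<\Delta<\Gamma(r)$, no reliable code family leaks less than the best pseudolinear codes by more than a polynomial factor. In particular, the secrecy exponent of the binary wiretap channel II equals the gap to capacity whenever that gap is positive and smaller than $\Gamma(r)$.

We have not determined the exponent outside this interval. For $p>0$, the rates closest to $1-H_2(p)-r$ are not covered. For $p=0$, it would be interesting to locate the rate at which the exponent first rises above $1-r-R$.

## Appendix: Properties of $\Gamma$ and $J_s$

*The function $\Gamma$.* Clearly $\Gamma$ is continuous and $\Gamma(0)=\Gamma(1)=0$. For $r\in(0,1)$, write $\sqrt{r(2-r)}=\tanh x$, so that $1-r=1/\cosh x$ and $x$ increases with $r$. Then $\lambda'(r)=-1/(2\sinh x)$ and $H_2'(\lambda(r))=2x\log e$. Hence
$$2\Gamma'(r)=\frac{x\log e}{\sinh x}-1.$$
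This is strictly decreasing and lies in $(-1,1)$. So $\Gamma$ is strictly concave and $|\Gamma'|\le1/2$.

*Monotonicity of $J_s$.* If $s=c^2$, then
$$\eta(c+s)-\eta(c-s)=\eta(s)+c\,\eta(1+c)-c\,\eta(1-c),$$
$$\eta(1-s)=(1-c)\,\eta(1+c)+(1+c)\,\eta(1-c).$$
Substituting into (5) gives $J_s(\sqrt s)=0$. For $\sqrt s<c<1$,
$$2\,\frac{\partial J_s}{\partial c}=\log\frac{(1+c)(c-s)}{(1-c)(c+s)}>0,$$
because the numerator exceeds the denominator by $2(c^2-s)$.

*Proof of (6).* Let $c=1-2\lambda(s)=\sqrt{s(2-s)}$. Then $(c\pm s)^2=2s(1\pm c)$ and $(1-s)^2=(1+c)(1-c)$. Use these identities to eliminate $\log(c\pm s)$ and $\log(1-s)$ from (5). The result is
$$2J_s(c)=\frac{\eta(1+c)+\eta(1-c)}2-s=1-H_2(\lambda(s))-s=2\Gamma(s).$$
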